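# Adversarial Multiplayer Bandits without Communication: Concave, Linear and Smooth Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a team of bandit players who see neither one another's actions nor one another's noisy rewards, while an oblivious adversary changes the mean reward in every round. The players share randomness and never communicate. We show that they attain the centralized rate in the horizon $T$, up to logarithms. For concave rewards on a $D$-dimensional joint action space, the regret is $\mathrm{poly}(D,\log T)\sqrt T$. A bound of the same form holds for rewards that are linear in known features. On every Hölder class the team attains the minimax rate, and when the Lipschitz constant or the smoothness is unknown it attains the optimal adaptation tradeoff. All of these results follow from one theorem. Its main tool lets players switch to a better policy without agreeing on whether or when to switch.

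## I. Introduction

In a cooperative multiplayer bandit, each player controls one component of a joint action, and the reward depends on all components. The hardest standard information structure, called Problem C, hides the other players' actions and gives each player its own noisy copy of the reward. Players then hold different estimates. If they act on different conclusions, they produce a joint action that none of them intended.

Parada, Zhao and Chang [1] treated a fixed mean reward on $[0,1]^D$ with bounded Hessian and unknown Lipschitz constant. Their players explore, agree on a grid through dithered rounding, and run a finite-armed algorithm. They left open adversarial rewards and structure beyond Lipschitz continuity. Both need a different approach. Against an adversary, the team must keep revising its choice, and each revision risks disagreement. A grid also has exponentially many points, so it cannot exploit concavity or linearity.

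**Contributions.** We address both questions together in Problem C. Against an oblivious adversary, the following bounds hold with high probability. Here $M$ is the number of players.

| Mean rewards | Regret |
|---|---|
| Concave, joint dimension $D$ | $(D\log MT)^{O(1)}\sqrt T$ |
| Linear in $p$ known features | $(p\log MT)^{O(1)}\sqrt T$ |
| $\beta$-Hölder with constant $L$, both known | $\widetilde O\big(L^{\frac D{D+2\beta}}T^{\frac{D+\beta}{D+2\beta}}\big)$ |
| The same, both unknown, for any chosen $B\ge\sqrt T$ | $\widetilde O\big(B+TL^{\frac D{D+\beta}}B^{-\frac\beta{D+\beta}}\big)$ |

Up to logarithms, a centralized learner cannot improve the dependence on $T$, $L$ or $B$. The polynomial in the dimension and the logarithm has very high degree, so the results settle rates and do not give a practical algorithm.

### A. Related Work

The information structures originate in [2] and were developed in [3], [4], [5]. These works assume stationary rewards, and the Problem C analyses in [2], [5] have constants that depend on the gaps. Adversarial rewards have been studied in the collision model [6], where Gan [7] recently obtained square-root regret. That model has a known interaction between players, which serves as a signalling channel. Here the interaction is unknown and changes over time.

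For concave rewards, the one-point gradient method [8] can be run separately by each player, but its rate is $T^{3/4}$. The known $\mathrm{poly}(D)\sqrt T$ algorithms [9], [10], [12] are centralized. To our knowledge, no such bound was known in Problem C for adversarial concave or linear rewards.

We borrow several ideas:

- The shrinkage kernel is from [10]. Its Gaussian quadratic expansion and the accompanying ellipsoid update are from [11], [12]. Restarts appear in [13], [10], [12].
- Randomized lazy switching appears in [14], and combining strategies with little loss to a default appears in [15].
- Dithered rounding is used in [1] and in replicable learning [16], [17].
- Local polynomial models for bandits appear in [22].

The adaptation tradeoff and its lower bound argument are known for a single learner [18]–[21].

## II. Preliminaries

Let $\mathcal A$ be a set of actions. Before play, an adversary fixes mean reward functions $f_1,\dots,f_T:\mathcal A\to[0,1]$. All spaces are standard Borel and all maps are measurable.

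A **model** consists of a nonempty compact convex set $P\subset\mathbb R^p$ and a distribution $\pi_x$ on $\mathcal A$ for each $x\in P$. Write $f_t(x)=\int f_t\,d\pi_x$. The **error** of the model is
$$\mathcal E=\sum_{t=1}^T\ \inf_{\phi\text{ concave}}\ \sup_{x\in P}|f_t(x)-\phi(x)|.$$
A single action is a model with error zero. If $\mathbf a_t$ is the action played in round $t$, the regret against $x$ is
$$R_T(x)=\sum_{t=1}^T\big(f_t(x)-f_t(\mathbf a_t)\big).$$

## III. Main Results

### A. The Multiplayer Setting

There are $M$ players, and $\mathcal A=A_1\times\dots\times A_M$. In round $t$, player $i$ chooses the $i$th component of $\mathbf a_t$ and observes only $Y_t^i\in[0,1]$. Given the past and $\mathbf a_t$, the vector $(Y^1_t,\dots,Y^M_t)$ has a law that depends only on $(t,\mathbf a_t)$, and each coordinate has mean $f_t(\mathbf a_t)$. Independent coordinates give Problem C, and any correlation is allowed. As in [1], the players know $T$ and share randomness. The adversary does not see that randomness.

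Fix $p\ge1$ and $\delta\in(0,1)$. For a large absolute constant $C_0$, put
$$\Lambda=\lceil C_0\,p\ln(2MT/\delta)\rceil .$$

**Theorem 1.** *Fix an integer $K\ge1$ and a finite or infinite list of models $P_1,P_2,\ldots\subset\mathbb R^p$. There is a strategy without communication such that, against every oblivious adversary, with probability at least $1-\delta$,*
$$\sup_{x\in P_k}R_T(x)\le C\Lambda^{c}\Big(\sqrt{KT}+k\sqrt{T/K}+\mathcal E_k\Big)\qquad\text{for all }k .$$
*The strategy does not know the errors $\mathcal E_k$. The constants $C$ and $c$ are absolute. One may take $c=171$, and $c=7$ if every model is a single joint action.*

Nothing is assumed about the rewards of the unintended joint actions that disagreement produces.

### B. The Main Algorithm

By appending rounds with zero reward, we may assume that $T$ is a power of two. The shared randomness consists of *static coins*, drawn before play, and *round coins*, drawn afresh in each round. We represent the rewards as functions of the joint action and of independent *noise*. Let $\mathcal H_t$ be generated by the static coins together with the round coins and noise through round $t$.

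A **stream** $u$ gives each player an action in every round, computed from that player's past rewards and the shared coins. The resulting joint action is $u_t$, which the players need not know. Whether or not it is played, the stream has the **value**
$$F_t(u)=\sum_{s\le t}\mathbb E[f_s(u_s)\mid\mathcal H_{s-1}].$$
The **gain** of $v$ over $u$ on $(r,t]$ is $F_t(v)-F_r(v)-F_t(u)+F_r(u)$. A player *plays the point* $x$ by drawing a joint action from $\pi_x$ with a round coin and taking its own component.

The algorithm is a sequence of **modules**, all running concurrently. Each module takes earlier streams as inputs and defines new streams. It has its own coins and owns some **slots**, where a slot is a stream with a fixed probability. In each round a round coin selects one slot, and everyone plays that slot's stream. A module learns only from its own slots. Induction along the sequence gives the following property.

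**Independence.** *The values of a module's inputs are determined by the round coins, the noise, and the static coins of earlier modules. They are therefore independent of the module's own static coins.*

Each module has a *resolution* $b$, a power of two. We write "w.h.p." for an event that fails with probability at most $(MT)^{O(1)}e^{-\Lambda/6}$.

**Lemma 2.** *Suppose streams $w$ and $u$ are selected in each round on disjoint events of probabilities $q_w,q_u\ge\Lambda/b$, independent of the coins these streams use. Fix $r$ and $n\ge b$. Then w.h.p., for every player $i$ and all $t\in[r,r+n]$,*
$$\sum_{r<s\le t}Y^i_s\Big(\frac{\mathbf 1\{w\text{ selected at }s\}}{q_w}-\frac{\mathbf 1\{u\text{ selected at }s\}}{q_u}\Big)$$
*is within $\sqrt{bn}$ of the gain of $w$ over $u$ on $(r,t]$. The same holds if the rewards in both the estimate and the gain are weighted by a $[-1,1]$-valued function of the streams' round coins.*

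Thus every player can measure what a stream earns, even when the players disagree about what it is playing.

Two constructions are defined below. `Search` produces *challengers*, one of which beats the current stream on some time interval whenever that stream has large regret. `Merge` turns any such interval into an improvement over the whole horizon.

**Algorithm 1: `mRELAY`**

1. Let $b_0$ be the least power of two with $b_0\ge2K\Lambda^{142}$. If $b_0>T/2$, play arbitrarily. Otherwise put $b_\ell=4^\ell b_0$, and let $n$ be the largest index with $b_n\le T/2$.
2. Let $z_{n+1}$ be any constant stream.
3. For $\ell=n,\dots,0$, set $u=z_{\ell+1}$, repeat the following stage $\Lambda^{85}$ times, and call the result $z_\ell$.
   - Attach $\texttt{Search}_b(u,P_k)$ for each listed model with $k\le2^\ell K$ and each $b=4^hb_\ell\le T$, where $h=0,1,\dots$
   - Replace $u$ by $\texttt{Merge}_{b_\ell}$ of $u$ and all the resulting challengers.
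4. Run all modules for $T$ rounds, playing $z_0$ with the probability not assigned to any slot.

If every model is a single joint action, use $54K\Lambda^4$ in place of $2K\Lambda^{142}$. Each level then has one stage, whose challengers are the first $2^\ell K$ actions.

## IV. Switching without Agreement

The module $\texttt{Relay}_b(u,v)$ has a default stream $u$ and a challenger $v$. At shared random times it gives each player a small stake to spend on following $v$. Each player stops when its own estimate says the stake is gone.

Two facts make this work. The last player to stop has been measuring the team's actual reward, so the loss is bounded regardless of disagreement. Also, stakes move into longer time blocks with slightly smaller weights, and this decrease pays for the estimation error.

**Blocks.** Let $b\le T/2$ and $J=\log_2(T/b)\le\Lambda/2$. The *checkpoints* are $b,2b,\dots,T-b$. For a checkpoint $s$, let $n_s=b2^{j(s)}$ be the largest power of two dividing $s$. Put
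$$s^+=s+n_s,\qquad e_s=\sqrt{bn_s},\qquad h_s=3\Lambda e_s .$$
The *block* of $s$ is $(s,s^+]$. Blocks with equal $j(s)$ are disjoint, and $j(s^+)>j(s)$ whenever $s^+<T$. The static coins are independent *tickets* $\zeta_s\sim\mathrm{Bernoulli}(\sqrt{n_s/T})$.

**Lanes.** For $0\le j<J$, *lane* $j$ is the stream in which a player follows $v$ while it *holds* a block with $j(s)=j$, and follows $u$ otherwise. Let $Z_s(t)$ be the gain of lane $j(s)$ over $u$ on $(s,t]$, and let $\widehat Z^i_s(t)$ be player $i$'s estimate of it. Player $i$ acts as follows.

- Its *stake* $c^i_s$ is the largest of $\zeta_sh_s$ and the closing balances $Q^i_r(s)$ of the blocks with $r^+=s$ and $c_r^i>0$. A stake below $h_s$ is replaced by $0$.
- Its *balance* is $Q^i_s(t)=c^i_s+\widehat Z^i_s(t)+e_s$.
- It holds the block in round $t$ if $c^i_s>0$ and $Q^i_s(t')\ge0$ for all $s\le t'<t$.

**Output.** Put $\gamma=1+1/\Lambda$ and $\alpha_j=\gamma^{-j-1}/\Lambda$, so that $\alpha_j\ge1/(3\Lambda)$. Using a round coin, the output $w$ follows lane $j$ with probability $\alpha_j$ and follows $u$ otherwise. The module has one slot, which plays $w$ with probability $3\Lambda^2/b$. Each lane and $u$ are thus selected with probability at least $\Lambda/b$.

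**Lemma 3.** *Let $X_t=F_t(v)-F_t(u)$. W.h.p., for all $0\le r\le t\le T$,*
$$F_t(w)-F_t(u)\ge\frac{X_t-X_r}{3\Lambda}-8\Lambda\sqrt{bT}.$$

A relay captures a fraction of the available gain, and repetition captures the rest. Define $\texttt{Switch}(u,v)=w^{3\Lambda^2}$, where $w^0=u$ and $w^{k+1}=\texttt{Relay}_b(w^k,v)$.

To define $\texttt{Merge}_b(u;v_1,\dots,v_N)$, form $\texttt{Switch}(\texttt{Switch}(u,v_k),u)$ for each $k$. Then combine these $N$ streams by `Switch` along a balanced binary tree. The slots have total probability at most $27N\Lambda^4/b$.

**Lemma 4.** *Let $N\le T$, and let $\Delta\ge0$ be the largest gain of any $v_k$ over $u$ on any interval. W.h.p. the output $w$ of `Merge` satisfies*
$$F_T(w)\ge F_T(u)+\Delta-32\Lambda^4\sqrt{bT},$$
*and every relay output $w'$ inside it satisfies $F_T(w')\ge F_T(u)-32\Lambda^4\sqrt{bT}$.*

The challengers need no slots of their own. They may be arbitrarily bad outside one useful interval.

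## V. Searching a Concave Model

Fix a stream $u$, a model $P$ and a resolution $b\le T$. Let $\mathbb B(\rho)$ be the centered Euclidean ball of radius $\rho$. Restrict $P$ to its affine hull and add dummy coordinates until it is $p$-dimensional. By John's theorem, we may then assume $\mathbb B(1)\subseteq P\subseteq\mathbb B(p)$. Set
$$\lambda=\Lambda^{-14},\qquad\tau=\Lambda^{-21},\qquad m=\Lambda^{23},$$
$$\eta=\Lambda^{15}\sqrt{bT},\qquad\omega=\Lambda^{51}\eta,\qquad\epsilon=\Lambda^{10}\omega,\qquad\theta=\Lambda^{22}\epsilon=\Lambda^{98}\sqrt{bT}.$$

The search samples from an ellipsoid and moves it only after losing $\epsilon$ to $u$. As long as sampled points do not gain on $u$, few moves are needed. The players may see the threshold crossed at very different times. Between those times, however, the measured moments barely change, so dithered rounding gives everyone the same move.

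**States.** A *state* is a pair $(\mu,A)$ with $\mu\in\mathbb R^p$ and $A$ invertible. The *local coordinates* of a point $x$ are $y=A^{-1}(x-\mu)$. A state is *feasible* if $\mu+A\,\mathbb B(\Lambda)\subseteq P$. The initial state is $(0,I/\Lambda)$. A *step* along a vector $G$ and a symmetric matrix $H$ is
$$A'=A(I+\tau H)^{-1},\qquad\mu'=\mu+\frac{2\tau}{\lambda}A'G. \tag{1}$$

If a state is infeasible, separation gives a unit vector $\nu$ with $\langle\nu,y\rangle\le\Lambda$ for every point of $P$. A *repair* chooses such a $\nu$ by a fixed rule and steps along $(-\nu,2\Lambda\nu\nu^\top)$.

**Probes.** A *run* has phases $0,\dots,m$. Every player starts in phase $0$ with the initial state and computes its own state for each phase it enters.

Phase $k$ has a stream called *probe* $k$, which uses a round coin $\xi\sim N(0,I)$. In this stream a player plays the point $\mu+A\xi$ of its phase-$k$ state, provided that it has entered phase $k$, it has not quit the probe, and $|\xi|\le\Lambda$. Otherwise it follows $u$. Each probe has two slots of probability $\Lambda/b$, one for itself and one for $u$.

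Put $\chi(\xi)=(1,\ \xi,\ I-\xi\xi^\top)\,\mathbf 1\{|\xi|\le\Lambda\}$, and define
$$W^k(t)=\sum_{s\le t}\mathbb E\big[\chi(\xi_s)\big(f_s(\text{probe }k)-f_s(u_s)\big)\mid\mathcal H_{s-1}\big].$$
This vector has at most $\Lambda^2$ entries. Its first entry $W^k_0$ is the probe's gain over $u$. Each player forms the estimate $\widehat W^k$ of Lemma 2, and *quits* probe $k$ permanently once $\widehat W^k_0<-2\epsilon$.

**Advancing.** After each round, a player in phase $k<m$ advances one phase if
$$\widehat W^k_0\le-\epsilon\qquad\text{or}\qquad\|\widehat W^{k+1}\|_\infty>\eta. \tag{2}$$
The second condition detects that someone else has advanced. The player computes its new state as follows.

1. It rounds each entry of $\widehat W^k$ down to a grid of spacing $\omega$. The grid has a shared uniform offset, drawn independently for each $k$.
2. It calls the vector and matrix parts of the result $\epsilon G$ and $\epsilon H$, and steps along $(G,H)$.
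3. It repairs until the state is feasible. If a step is undefined or $m$ repairs do not suffice, it uses the initial state.

There is one exception. A static coin $k^\star$ is uniform on $\{1,\dots,m\}$, and phase $k^\star$ always uses the initial state.

**Challengers.** The run has one more static coin $\xi^\circ\sim N(0,I)$. In its $k$th challenger, a player plays the point $\mu+A\xi^\circ$ of its phase-$k$ state if it has entered phase $k$ and $|\xi^\circ|\le\Lambda$. Otherwise it follows $u$.

$\texttt{Search}_b(u,P)$ consists of $\Lambda^{28}$ runs with independent coins and separate slots. It has at most $2\Lambda^{51}$ challengers, and its slots have total probability at most $4\Lambda^{52}/b$.

**Lemma 5.** *Fix $x^\star\in P$ and let $X_t=\sum_{s\le t}f_s(x^\star)-F_t(u)$. W.h.p. both of the following hold.*

*(a) Every probe has final value at least $F_T(u)-3\epsilon$.*

*(b) If $\mathcal E\le\sqrt{bT}$, $\min_tX_t\ge-10\theta$ and $X_T-\min_tX_t\ge5\theta$, then some challenger gains at least $\eta/8$ over $u$ on some interval.*

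## VI. Concave, Linear and Smooth Rewards

In this section $R_T$ is the regret against the best fixed joint action. Each upper bound holds with probability at least $1-\delta$.

**Corollary 6.** *If the $A_i$ are compact convex sets of total dimension $D$ and every $f_t$ is concave, the team can achieve $R_T\le(D\ln(2MT/\delta))^{O(1)}\sqrt T$.*

This is Theorem 1 with $K=1$ and the single model $P=\mathcal A$. It needs no Lipschitz or smoothness assumption.

**Corollary 7.** *Let $\mathcal A$ be compact and let $\varphi:\mathcal A\to\mathbb R^p$ be known and continuous. If every $f_t$ is linear in $\varphi$, the team can achieve $R_T\le(p\ln(2MT/\delta))^{O(1)}\sqrt T$.*

For example, suppose each player has $n$ actions and the reward is a sum of pairwise interactions. Then $p\le M^2n^2$, so the regret is polynomial in $M$ although there are $n^M$ joint actions.

Now let $\mathcal A=[0,1]^D$ with $D=Md$, as in [1]. Let $\mathcal F(\beta,L)$ consist of the functions $f:\mathcal A\to[0,1]$ with the following property. For each $\mathbf a_0$, some polynomial of degree less than $\beta$ is within $L\|\mathbf a-\mathbf a_0\|_\infty^\beta$ of $f(\mathbf a)$ for all $\mathbf a$. The case $\beta=1$ is Lipschitz continuity.

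**Corollary 8.** *Fix $\bar\beta>0$ and $B\ge\sqrt T$. There is one strategy such that, for all $0<\beta\le\bar\beta$ and $L\ge1$, if every $f_t$ lies in $\mathcal F(\beta,L)$ then*
$$R_T\le C_{D,\bar\beta}\,\ln^{c}(2MT/\delta)\Big(B+TL^{\frac D{D+\beta}}B^{-\frac\beta{D+\beta}}\Big).$$

**Proposition 9.** *Fix $M,d,\beta,\beta'$, and consider time-invariant means with independent Bernoulli rewards. There is $c'>0$ such that the following holds for all $L,B\ge1$. If a centralized learner has expected regret at most $B$ throughout $\mathcal F(\beta,1)\cap\mathcal F(\beta',1)$, then on some $f\in\mathcal F(\beta,L)$ its expected regret is at least*
$$c'\min\Big\{T,\ TL^{\frac D{D+\beta}}B^{-\frac\beta{D+\beta}}\Big\}.$$

The tradeoff in Corollary 8 is therefore optimal up to logarithms. When $\beta$ and $L$ are known, balancing its two terms gives the minimax rate $L^{D/(D+2\beta)}T^{(D+\beta)/(D+2\beta)}$, capped at $T$.

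The class in [1], with Hessian bound $N$, lies in $\mathcal F(2,1+N)$. Taking $B=T^{(D+2)/(D+4)}$ gives regret $\widetilde O((1+N)T^{(D+2)/(D+4)})$ on that class without knowledge of $L$ or $N$. This improves on the exponent $(D+1)/(D+2)$ in [1], even with adversarial rewards.

## VII. Conclusion

For adversarial concave, linear and Hölder rewards, hidden actions and private noise cost no power of $T$. Our proof uses shared randomness and an oblivious adversary, and we do not know whether either can be dropped. The optimal dependence on the dimension also remains open.

## Appendix

In Sections A–F, $O(\cdot)$ hides absolute constants, and $\Lambda/p$ exceeds a large absolute constant. We assume $b_0\le T/2$, since otherwise Theorem 1 follows from $R_T\le T$.

### A. Proof of Lemma 2

Freedman's inequality [23] concerns a martingale started at zero whose increments are bounded by $\kappa$ in absolute value and whose total conditional variance is at most $V$. It states that the martingale ever reaches absolute value $z$ with probability at most $2\exp(-z^2/(2V+2\kappa z/3))$.

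Each summand in Lemma 2 has the correct conditional mean. Its absolute value is at most $b/\Lambda$, and its second moment is at most $2b/\Lambda$. Take $\kappa=2b/\Lambda$, $V=2nb/\Lambda$ and $z=\sqrt{bn}\le n$. The failure probability is at most $2e^{-3\Lambda/16}$ for each player. ∎

### B. Proof of Lemma 3

By Lemma 2, we may assume $|\widehat Z^i_s(t)-Z_s(t)|\le e_s$ for all players, blocks and times in the block.

**Step 1: accounting.** Put $c_s=\max_ic^i_s$ and $V_s(t)=\gamma c_s+Z_s(t)$. If $c^i_s>0$, then $(\gamma-1)c_s\ge3e_s$, so
$$V_s(t)\ge Q^i_s(t)+e_s. \tag{3}$$

We claim that $V_s(t)\ge0$ throughout the block. If nobody has held the block by time $t$, then $Z_s(t)=0$ and the claim is clear. Otherwise let $t'\le t$ be the last round in which some player $i$ held it. Afterwards the lane coincides with $u$, so
$$V_s(t)=V_s(t')\ge V_s(t'-1)-1\ge Q^i_s(t'-1)+e_s-1\ge0 .$$

Together with (3), this gives $c_s\le\zeta_sh_s+\sum_{s':\,s'^+=s}V_{s'}(s)$. We also have $\gamma\alpha_{j(s)}\le1/\Lambda$, and $\gamma\alpha_{j(s)}\le\alpha_{j(s')}$ whenever $s'^+=s$. Blocks that end before $t$ therefore cancel in the following sum:
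$$
\begin{aligned}
F_t(w)-F_t(u)&=\sum_{s<t}\alpha_{j(s)}\big(V_s(t\wedge s^+)-\gamma c_s\big)\\
&\ge\sum_{s<t\le s^+}\alpha_{j(s)}V_s(t)-\frac1\Lambda\sum_s\zeta_sh_s .
\end{aligned}\tag{4}
$$

**Step 2: the cost of the tickets.** Put $h_*=3\Lambda\sqrt{bT}$, so that $\Pr(\zeta_s=1)=h_s/h_*\le1$. Since $\sum_s(h_s/h_*)^2=J/2$,
$$\mathbb E\exp\Big(\sum_s\zeta_sh_s/h_*\Big)\le e^{(e-1)J/2}\le e^{\Lambda}.$$
Hence $\sum_s\zeta_sh_s\le2\Lambda h_*$, except with probability $e^{-\Lambda}$.

**Step 3: safe tickets survive.** Fix $t$. Call $X_s-h_s$ the *floor* of checkpoint $s$. Call $s<t$ *safe* if no checkpoint in $[s,t)$ has a lower floor.

Suppose $s$ is safe, has floor $y$, and has $\zeta_s=1$. Each $t'\in[s,t]$ lies at most $b$ rounds after a checkpoint $s'\in[s,t)$. Since $X$ moves by at most one per round, $X_{t'}\ge X_{s'}-h_{s'}\ge y$.

Consider the chain $s_0=s$, $s_{k+1}=s_k^+$. We show by induction that, whenever $s_k<t$, every player has
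$$c^i_{s_k}\ge X_{s_k}-y\ge h_{s_k}.$$
For $k=0$ this follows from the ticket. Suppose it holds for $k$. As long as everyone holds the block, $Z_{s_k}(t')=X_{t'}-X_{s_k}$, and so
$$Q^i_{s_k}(t')\ge X_{t'}-y\ge0 .$$
Everyone therefore holds through round $t\wedge s_{k+1}$. If $s_{k+1}<t$, each closing balance is at least $X_{s_{k+1}}-y\ge h_{s_{k+1}}$, which completes the induction.

By (3), the block of the chain that contains $t$ has $V_{s_k}(t)\ge X_t-y$.

**Step 4: a low safe ticket exists.** Fix $r\le t$ and condition on the path $X$. By Independence, the tickets keep their law. Suppose $X_t-X_r\ge\Lambda h_*+b$.

For $z\in[X_r,X_r+\Lambda h_*]$, let $s$ be the last checkpoint in $[r,t)$ with floor at most $z$. It exists because the first checkpoint in $[r,t)$ has floor at most $X_r$. It is safe by construction. Moreover $z\le X_s$:

- If $s+b<t$, then $z<X_{s+b}-h_{s+b}\le X_s$.
- Otherwise $X_s\ge X_t-b\ge z$.

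The intervals $[X_s-h_s,X_s]$ of these checkpoints thus cover an interval of length $\Lambda h_*$. Their ticket probabilities sum to at least $\Lambda$. Except with probability $e^{-\Lambda}$, one of them has a ticket, and its floor is at most $X_r+\Lambda h_*$.

By Step 3, the first sum in the last line of (4) is then at least $(X_t-X_r-\Lambda h_*-b)/(3\Lambda)$. If $X_t-X_r<\Lambda h_*+b$, the same bound holds because that sum is nonnegative. Combining this with Step 2 and a union bound over $(r,t)$ proves the lemma. ∎

### C. Proof of Lemma 4

Consider $\texttt{Switch}(u,v)$, and put $\kappa=8\Lambda\sqrt{bT}$. Lemma 3 with $r=t$ gives $F_t(w^k)\ge F_t(u)-k\kappa$ for all $t$.

Fix $r\le t$ and let $D_k=F_r(u)+F_t(v)-F_r(v)-F_t(w^k)$. The gain of $v$ over $w^k$ on $(r,t]$ is at least $D_k-3\Lambda^2\kappa$. Lemma 3 therefore gives
$$D_{k+1}\le\Big(1-\frac1{3\Lambda}\Big)D_k+(\Lambda+1)\kappa .$$
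Since $D_0\le T$, we obtain
$$D_{3\Lambda^2}\le Te^{-\Lambda}+3\Lambda(\Lambda+1)\kappa\le\sigma:=32\Lambda^3\sqrt{bT}.$$
That is, for all $r\le t$,
$$F_t(\texttt{Switch}(u,v))\ge F_r(u)+F_t(v)-F_r(v)-\sigma. \tag{5}$$
Every intermediate relay output is also at most $\sigma$ below $u$.

Suppose $v_k$ gains $\Delta$ on $(r,t]$. Apply (5) to the inner `Switch` at $(r,t)$ and to the outer one at $(t,T)$. The $k$th leaf of the tree then has final value at least $F_T(u)+\Delta-2\sigma$. Every leaf has final value at least $F_T(u)-2\sigma$.

By (5) with $t=T$ and $r\in\{0,T\}$, each tree node is at most $\sigma$ below its better child. The tree has depth at most $\Lambda-2$, and both claims follow. ∎

### D. Two Estimates for the Search

In this section and the next, assume $\mathcal E\le\sqrt{bT}$ unless stated otherwise. For $r\le t$ and $x\in P$, put
$$g_{r,t}(x)=\sum_{r<s\le t}f_s(x)-F_t(u)+F_r(u).$$
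Each $g=g_{r,t}$ has $|g|\le T$. For $x,x'\in P$ and $a\in[0,1]$ it satisfies
$$g((1-a)x'+ax)\ge(1-a)g(x')+ag(x)-2\mathcal E. \tag{6}$$

Given a feasible state, let $\tilde g(\xi)=g(\mu+A\xi)$ for $|\xi|\le\Lambda$, and $\tilde g(\xi)=0$ otherwise. With expectations taken over $\xi\sim N(0,I)$ only, define
$$\|g\|=\mathbb E|\tilde g|,\qquad(\mathbb E\tilde g,\,G_g,\,H_g)=\mathbb E[\chi\tilde g].$$
Finally, define the *score*
$$S_y(G,H)=\langle G,y\rangle+\operatorname{tr}H-\tfrac\lambda2\,y^\top Hy .$$

**Lemma 10.** *If $x\in P$ has local coordinates $y$ with $|y|\le\Lambda^8$, then*
$$g(x)\le\mathbb E\tilde g+S_y(G_g,H_g)+O(\|g\|/\Lambda)+\eta\le O(\Lambda^9)\|g\|+\eta. \tag{7}$$
*Moreover, if $\|g\|>\max\{\eta,-2\mathbb E\tilde g\}$, then $\Pr(\tilde g(\xi)\ge\eta/8)\ge\Lambda^{-3}$.*

*Proof.* When $|\xi|\le\Lambda-1$, the point $(1-\lambda)\xi+\lambda y$ lies in $\mathbb B(\Lambda)$, so (6) applies. The complementary event has probability at most $e^{-\Lambda}\le1/(2T)$. Hence
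$$\mathbb E[\mathcal L\tilde g]=\mathbb E\,\tilde g((1-\lambda)\xi+\lambda y)\ge(1-\lambda)\mathbb E\tilde g+\lambda g(x)-2\mathcal E-1, \tag{8}$$
where $\mathcal L$ is the Gaussian density ratio
$$\mathcal L(\xi)=(1-\lambda)^{-p}\exp\Big(\frac{|\xi|^2}2-\frac{|\xi-\lambda y|^2}{2(1-\lambda)^2}\Big).$$

Put $z=\sqrt\lambda\,y$, so that $|z|\le\Lambda$. For $|\xi|\le\Lambda$,
$$\ln\mathcal L=\sqrt\lambda\,\langle\xi,z\rangle+\lambda\big(p-|\xi|^2-\tfrac12|z|^2\big)+O(\lambda^{3/2}\Lambda^2).$$
Exponentiating adds $\frac\lambda2\langle\xi,z\rangle^2+O(\lambda^{3/2}\Lambda^6)$. Since $\sqrt\lambda=\Lambda^{-7}$,
$$\frac{\mathcal L-1}\lambda=S_y(\xi,\ I-\xi\xi^\top)+O(1/\Lambda).$$
Substitute this in (8) and use $(2\mathcal E+1)/\lambda\le\eta$. This gives the first inequality in (7). The second holds because $|S_y(\xi,I-\xi\xi^\top)|=O(\Lambda^9)$ on $\mathbb B(\Lambda)$.

For $|y|\le\Lambda$ the last bound improves to $O(\Lambda^2)$. Under the final hypothesis of the lemma, we therefore have $\sup\tilde g=O(\Lambda^2)\|g\|$. That hypothesis also gives $\mathbb E\tilde g_+=(\|g\|+\mathbb E\tilde g)/2\ge\|g\|/4$. Thus
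$$\tfrac14\|g\|\le\tfrac18\|g\|+O(\Lambda^2)\|g\|\Pr\big(\tilde g\ge\|g\|/8\big),$$
which proves the last claim. ∎

Fix $x^\star\in P$. Consider the $2p$ points $(1-1/T)x^\star\pm\mathbf e_j/T$ of $P$, where $\mathbf e_1,\dots,\mathbf e_p$ is the standard basis. A bar denotes the average over these points. By (6),
$$\bar g_{r,t}\ge g_{r,t}(x^\star)-2-2\mathcal E\ge X_t-X_r-\eta. \tag{9}$$
Define the potential of a state by
$$\Psi=\ln|\det A|+\tfrac\lambda4\,\overline{|y|^2}.$$
The initial state has $|y|\le\Lambda^2$, and hence $\Psi\le1$.

**Lemma 11.** *Every state has $\Psi\ge-\Lambda$. If $\Psi\le11\Lambda$, then:*

*(a) All $2p$ points have $|y|\le\Lambda^8$.*

*(b) A step with $|G|,\|H\|_F\le\Lambda^3$ gives $\Psi'\le\Psi-\tau\big(\overline{S_y(G,H)}-\tfrac14\big)$.*

*(c) Repairs decrease $\Psi$, and fewer than $m$ of them reach a feasible state.*

*Proof.* Let $U=\frac\lambda4\overline{|y|^2}$. The arithmetic-geometric mean inequality gives
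$$\overline{|y|^2}\ge\frac{\|A^{-1}\|_F^2}{pT^2}\ge\frac{|\det A|^{-2/p}}{T^2}.$$
Using $p\ln(U/p)\le U$ and $4p/\lambda\le T$, we obtain
$$\Psi\ge U-\frac p2\ln\frac{4UT^2}\lambda\ge\frac U2-\frac p2\ln\frac{4pT^2}\lambda\ge\frac U2-\Lambda .$$
This proves the lower bound. If $\Psi\le11\Lambda$, then $U\le24\Lambda$. Each point then has $|y|^2\le192p\Lambda/\lambda\le\Lambda^{16}$, which is (a).

Under (1), $y'=y+\tau(Hy-2G/\lambda)$. Also $-\ln\det(I+\tau H)\le-\tau\operatorname{tr}H+\tau^2\|H\|_F^2$. Therefore
$$\Psi'-\Psi\le-\tau\,\overline{S_y(G,H)}+\tau^2\Big(\|H\|_F^2+\tfrac\lambda4\overline{|Hy-2G/\lambda|^2}\Big).$$
The bracket is $O(\Lambda^{20})$ and $\tau=\Lambda^{-21}$, which gives (b).

For a repair, put $z=\langle\nu,y\rangle\in[-\Lambda^8,\Lambda]$. The score is $-z+2\Lambda-\lambda\Lambda z^2\ge1$. Each repair thus lowers $\Psi$ by at least $3\tau/4$, so there are at most $16\Lambda^{22}<m$ repairs. ∎

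### E. Proof of Lemma 5

The entries of $\chi$ are bounded by $\Lambda^2$. By Lemma 2, we may assume that all estimates are *accurate*, meaning $\|\widehat W^k-W^k\|_\infty\le\eta$ at all times. Each entry of $W^k$ moves by at most $\Lambda^2\le\eta$ per round.

For (a), consider the last round in which some player has not yet quit a given probe. That player's estimate before the round is at least $-2\epsilon$. The final gain is therefore at least $-2\epsilon-2\eta\ge-3\epsilon$. This uses no assumption on $\mathcal E$.

For (b), we first study one run. Let $t_k$ be the first time some player enters phase $k$, and let $t_k'$ be the first time all players have entered it. These times are infinite if the event never occurs, and $t_0=t_0'=0$. Put $I_k=(t'_k,\,t'_{k+1}\wedge T]$.

**Step 1: the phases stay in order.** For an accurate run, we claim that
$$\|W^k(t)\|_\infty\le3\eta\quad\text{for }t\le t_k', \tag{10}$$
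$$W^k_0(t_{k+1})\le-\epsilon+\eta\ \text{ and }\ t_k'<t_{k+1}\quad\text{if }t_{k+1}\le T. \tag{11}$$
Statement (10) is trivial for $k=0$.

Assume (10) for $k$. We have $W^{k+1}=0$ through time $t_{k+1}$, so the first player to advance does so by the first condition in (2). This gives the first part of (11), and (10) gives the second.

Assume (11) for $k$, and let $t_{k+1}<t\le t'_{k+1}$. Some player in phase $k$ failed test (2) after round $t-1$. Hence $\|W^{k+1}(t-1)\|_\infty\le2\eta$, which gives (10) for $k+1$.

The same failed test, together with (10), gives for $k<m$
$$W_0^k(t)\ge-\epsilon-2\eta\quad\text{for }t\le t'_{k+1}. \tag{12}$$
In particular, nobody quits probe $k$ before the end of $I_k$.

Call phase $k$ *agreed* if $t'_k\le T$ and all players have the same state for it. If $k<m$ is agreed and $(r,t]\subseteq I_k$, then
$$W^k(t)-W^k(r)=\mathbb E[\chi\,\tilde g_{r,t}]. \tag{13}$$
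Call such an interval *rich* if $\|g_{r,t}\|>\max\{\eta,-2\mathbb E\tilde g_{r,t}\}$ in the state of phase $k$. On it, the $k$th challenger gains $\tilde g_{r,t}(\xi^\circ)$ over $u$.

**Step 2: lucky runs.** Condition on the round coins, the noise, and the static coins of earlier modules. We do not condition on accuracy. This fixes $X$, and we assume that $X$ satisfies the hypotheses of (b). Each run is now a function of its own static coins, so the runs are independent. Let $r^\star$ minimize $X_t$.

The times $t_1,\dots,t_k$ are the same for all values $k^\star\ge k$. Compute these times with $k^\star=m$. Let $\kappa$ be the first $k\ge1$ with $t_k\ge r^\star$, and put $\kappa=m$ if there is none. Then $\kappa$ is independent of $k^\star$, so $\Pr(k^\star=\kappa)=1/m$.

The offset used to round $\widehat W^k$ has no effect through time $t_{k+1}$. It is therefore independent of $t_{k+1}$ and $W^k(t_{k+1})$. Call the offset *bad* if $t_{k+1}\le T$ and some entry of $W^k(t_{k+1})$ is within $7\Lambda^2\eta$ of the grid. The probability that some offset is bad is at most
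$$m\cdot\Lambda^2\cdot\frac{14\Lambda^2\eta}{\omega}=14\Lambda^{-24}\le\frac1{2m}.$$

Call the run *lucky* if $k^\star=\kappa$ and no offset is bad. This has probability at least $1/(2m)$.

Call it *successful* if it is lucky and, should it have a rich interval, $\tilde g(\xi^\circ)\ge\eta/8$ on the first one. The coin $\xi^\circ$ affects only the challengers. By Lemma 10, a run is therefore successful with probability at least $\Lambda^{-26}/2$. W.h.p. one of the $\Lambda^{28}$ runs is successful.

It remains to show that a lucky and accurate run has a rich interval. Suppose it has none.

**Step 3: the players agree.** Let phase $k<m$ be agreed. By (10), (12), (13) and the absence of rich intervals,
$$\|g_{t'_k,t}\|\le3\epsilon\quad\text{for }t\in I_k. \tag{14}$$

Suppose $t'_{k+1}\le T$. For $t_{k+1}\le t\le t'_{k+1}$, (11)–(13) give $-\mathbb E\tilde g_{t_{k+1},t}\le3\eta$. This interval is not rich, so $\|g_{t_{k+1},t}\|\le6\eta$. Hence
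$$\|W^k(t)-W^k(t_{k+1})\|_\infty\le6\Lambda^2\eta .$$
Every player thus rounds a vector within $7\Lambda^2\eta$ of $W^k(t_{k+1})$. The offset is not bad, so all players obtain the same $(G,H)$, and phase $k+1$ is agreed. By induction, every phase with $t_k'\le T$ is agreed.

Write $g=g_{t'_k,t'_{k+1}}$. The same bounds show that $\mathbb E\tilde g\le-\epsilon+10\eta$. They also show that $(\epsilon G,\epsilon H)$ is within $2\omega$ of $(G_g,H_g)$ in every entry.

**Step 4: each phase makes progress.** Let $\Psi_k$ be the potential of the state of phase $k<m$, and suppose $\Psi_k\le11\Lambda$.

By (14), every subinterval $(r,t]$ of $I_k$ has $\|g_{r,t}\|\le6\epsilon$. By (7), (9) and Lemma 11(a),
$$X_t-X_r\le O(\Lambda^9\epsilon)\le\theta/4\quad\text{for }(r,t]\subseteq I_k. \tag{15}$$

Now suppose $t'_{k+1}\le T$ and $k+1\ne\kappa$, and take $g,G,H$ from Step 3. By (14), the entries of $G$ and $H$ are at most $4\Lambda^2$ in absolute value, so $|G|,\|H\|_F\le\Lambda^3$. An entrywise error of $2\omega$ changes a score by $O(\Lambda^9\omega)=O(\epsilon/\Lambda)$. Hence (7) gives
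$$\epsilon\,\overline{S_y(G,H)}\ge\bar g+\epsilon-O(\epsilon/\Lambda)\ge\bar g+\tfrac34\epsilon .$$
We have $\tau/\epsilon=\Lambda/\theta$. By Lemma 11(b), the potential after the step and before any repair is at most
$$\Psi_k-\frac\Lambda\theta\,\bar g_{t'_k,t'_{k+1}}-\frac\tau2. \tag{16}$$

**Step 5: a contradiction.** The quantities $\bar g$ add over adjacent intervals. Use (16), (9), Lemma 11(c) and $\min X\ge-10\theta$. By induction, every $k<\kappa$ with $t'_k\le T$ satisfies
$$\Psi_k\le1-\frac\Lambda\theta\,\bar g_{0,t'_k}-\frac{k\tau}2\le11\Lambda-\frac{k\tau}2 .$$
Since $\Psi_k\ge-\Lambda$, every such $k$ is at most $24\Lambda^{22}$. By (11), this excludes the default case in the definition of $\kappa$, so $t_\kappa\ge r^\star$.

By (11) and the minimality of $\kappa$, the interval $(r^\star,t'_\kappa\wedge T]$ lies in $I_{\kappa-2}\cup I_{\kappa-1}$, where $I_{-1}=\emptyset$. By (15), $X$ rises by at most $\theta/2$ on it. Since $X_T-X_{r^\star}\ge5\theta$, it follows that
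$$t'_\kappa<T,\qquad X_{t'_\kappa}\le X_{r^\star}+\theta/2,\qquad\kappa\le24\Lambda^{22}+1 .$$

Phase $\kappa$ uses the initial state. The same induction shows that every $k\ge\kappa$ with $t_k'\le T$ satisfies
$$\Psi_k\le1-\frac\Lambda\theta\big(X_{t'_k}-X_{t'_\kappa}-\eta\big)-\frac{(k-\kappa)\tau}2\le\Lambda-\frac{(k-\kappa)\tau}2. \tag{17}$$
Hence $k\le\kappa+4\Lambda^{22}<m$.

For the last such $k$, (15) gives $X_{t'_k}\ge X_T-\theta/4$. Therefore $X_{t'_k}-X_{t'_\kappa}-\eta\ge4\theta$. Now (17) gives $\Psi_k\le1-4\Lambda$, contradicting Lemma 11. ∎

### F. Proof of Theorem 1

Put $\Gamma=\Lambda^{99}$, or $\Gamma=32\Lambda^4$ in the single-action case, and let $\sigma_\ell=\Gamma\sqrt{b_\ell T}=2^\ell\sigma_0$. For model $k$, fix $x^\star\in P_k$ whose total reward is within $1$ of the supremum. Write $\rho(w)=\sum_tf_t(x^\star)-F_T(w)$, and let $q_w$ be the probability of a slot with stream $w$.

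We show that w.h.p. every level $\ell$ has the following properties.

1. Its slots have total probability at most $2^{-\ell-1}$.
2. We have $\rho(z_\ell)\le\rho(z_{\ell+1})+\sigma_\ell$. Summing over its slots, $\sum_wq_w\big(\rho(w)-\rho(z_{\ell+1})\big)\le2^{-\ell}\sigma_\ell$.
3. If $k\le2^\ell K$, then $\rho(z_\ell)\le\sigma_\ell+\Gamma\mathcal E_k$.

In the single-action case, these follow directly from Lemma 4 and the choice of $b_0$. Consider the general case.

**Property 1.** A stage uses at most $\Lambda$ resolutions, so it has at most $2^{\ell+1}K\Lambda^{52}$ challengers. Its slots have total probability at most $60\cdot2^\ell K\Lambda^{56}/b_\ell$. Over all $\Lambda^{85}$ stages, this is at most $2^\ell K\Lambda^{142}/b_\ell\le2^{-\ell-1}$.

The algorithm is therefore well defined. Every slot has probability at least $1/T$, so there are at most $T$ modules. For $C_0$ large enough, the union of all failure events used in this proof has probability at most $\delta$.

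**Property 2.** By Lemma 4, every stage input and relay output of the level is at most
$$\Lambda^{85}\cdot32\Lambda^4\sqrt{b_\ell T}\le\Lambda^{90}\sqrt{b_\ell T}$$
below $z_{\ell+1}$ in final value. The probes of resolution $4^hb_\ell$ have total probability at most $4^{-h}2^{-\ell-1}$. By Lemma 5(a), each loses at most a further $3\cdot2^h\Lambda^{76}\sqrt{b_\ell T}$. Summing over $h$ proves the property.

**Property 3.** Consider a stage with input $u$ and output $u'$. Put $\kappa=\sqrt{b_\ell T}+\mathcal E_k$, and define $X$ as in Lemma 5, so that $X_T=\rho(u)$.

Suppose $\rho(u)\ge10\Lambda^{98}\kappa$. The parameter $\theta$ doubles from one resolution to the next, and $\rho(u)\le X_T-\min X\le T$. Some resolution $b$ of the stage therefore has
$$5\theta\le X_T-\min X<10\theta .$$
For this $b$ we have $\mathcal E_k\le\sqrt{bT}$ and $\min X\ge-10\theta$. By Lemma 5(b), some challenger gains at least $\eta/8\ge\Lambda^{-84}\rho(u)$ on an interval.

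Whether or not the supposition holds, Lemma 4 now gives
$$\rho(u')\le(1-\Lambda^{-84})\rho(u)+11\Lambda^{14}\kappa .$$
After $\Lambda^{85}$ stages, $\rho(z_\ell)\le Te^{-\Lambda}+11\Lambda^{98}\kappa\le\Gamma\kappa$.

**Summing the levels.** Let $\ell_k$ be the least $\ell\ge0$ with $k\le2^\ell K$, so that $2^{\ell_k}\le1+2k/K$. Properties 2 and 3, together with $\sigma_{n+1}\ge T$, give
$$\rho(z_\ell)\le\sigma_\ell+2\sigma_{\ell_k}+\Gamma\mathcal E_k\qquad(0\le\ell\le n+1).$$
Now sum over all slots, including the leftover probability given to $z_0$. By Properties 1 and 2,
$$\sum_wq_w\,\rho(w)\le(2n+3)\sigma_0+2\sigma_{\ell_k}+\Gamma\mathcal E_k .$$

We have $\sum_wq_wF_T(w)=\sum_t\mathbb E[f_t(\mathbf a_t)\mid\mathcal H_{t-1}]$. By the Azuma–Hoeffding inequality, this is w.h.p. within $\sqrt{\Lambda T}$ of $\sum_tf_t(\mathbf a_t)$.

Finally, $n\le\Lambda$ and $\sigma_0=O(\Lambda^{170}\sqrt{KT})$. In the single-action case, $\sigma_0=O(\Lambda^6\sqrt{KT})$. The theorem follows. ∎

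### G. Proofs of Corollaries 7 and 8 and Proposition 9

*Corollary 7.* Given a compact set $\mathcal C\subseteq\mathcal A$ and a continuous map $\varphi$, let $P$ be the convex hull of $\varphi(\mathcal C)$. For $x\in P$, choose measurably a distribution $\pi_x$ on $\mathcal C$ with mean feature $x$.

Suppose each $f_t$ is within $\varepsilon$ of an affine function of $\varphi$ on $\mathcal C$. Then this model has error at most $\varepsilon T$. For $\mathbf a\in\mathcal C$ and $x=\varphi(\mathbf a)$, we also have $f_t(x)\ge f_t(\mathbf a)-2\varepsilon$. Apply Theorem 1 with $\mathcal C=\mathcal A$, $\varepsilon=0$ and $K=1$. ∎

*Corollary 8.* List the closed dyadic cubes from largest to smallest. Give each cube the model above, using the monomials of degree at most $\lceil\bar\beta\rceil$ as features. A cube of side $h$ has index at most $2h^{-D}$, and on it $\varepsilon\le Lh^\beta$.

With $K=\lceil B^2/T\rceil$, Theorem 1 gives, for every dyadic $h\le1$,
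$$R_T=O\big(\Lambda^c\,(B+h^{-D}T/B+Lh^\beta T)\big).$$
Choose $h$ within a factor of two of $(LB)^{-1/(D+\beta)}$. ∎

*Proposition 9.* We use the argument of [19], [20]. Let $\psi:\mathbb R^D\to[0,1]$ be smooth, supported in $[0,1]^D$, and have maximum $1$. For a small constant $c_1$, put
$$n=4\big\lceil(LB)^{1/(D+\beta)}\big\rceil,\qquad\Delta=c_1\min\{1,Ln^{-\beta}\}.$$
Divide $[\frac12,1]^D$ into $n^D$ equal cubes $Q$ with lower corners $\mathbf a_Q$, and define
$$f_0(\mathbf a)=\tfrac12+\Delta\psi(2\mathbf a),\qquad f_Q(\mathbf a)=f_0(\mathbf a)+2\Delta\psi\big(2n(\mathbf a-\mathbf a_Q)\big).$$
For $c_1$ small enough, Taylor's theorem gives $f_0\in\mathcal F(\beta,1)\cap\mathcal F(\beta',1)$ and $f_Q\in\mathcal F(\beta,L)$.

Let $N_Q$ count the rounds played in $Q$. Under $f_0$ each such round costs $\Delta$, so some $Q$ has $\mathbb E_0N_Q\le\min\{T,B/\Delta\}/n^D$. The Kullback–Leibler divergence between the laws of all observations under $f_0$ and $f_Q$ is at most
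$$16M\Delta^2\,\mathbb E_0N_Q\le16Mc_1 .$$
For small $c_1$, Pinsker's inequality gives $\mathbb E_QN_Q\le T/4+T/4$. Under $f_Q$ every round outside $Q$ costs at least $\Delta$. The expected regret is therefore at least $\Delta T/2$, which is the stated bound. ∎
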